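# Explanation-Augmented Margin Bounds: Optimal Rates in the Radius of the Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and DeJong (2005) state a margin bound of order $(R_V+D)^2\log^2 m/(\gamma^2m)$, where $R_V$ is the radius of the explained examples and $D$ measures disagreement with the explanations. We show that the bound is false as stated, for every learner. We then impose each constraint on the whole box between an example and its explanation, and prove the optimal bound $O\big(((R_V+D)^2/\gamma^2+\ln(1/\delta))/m\big)$. It involves neither the radius nor the dimension of the inputs, and needs no explanation at test time. On binary features a linear classifier attains it when the slack is two-sided. On general features we determine the best rate for linear classifiers under exact box constraints, and it can be the square root of the optimal rate.

## 1. Introduction

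A margin bound charges the learner for the entire input, although a small part of the input often accounts for the label. An *explanation* marks that part. One would like the number of training examples to depend on the size of the marked part alone.

An example is a triple $(x,y,e)$ with input $x\in\mathbb R^n$, label $y=\pm1$ and explanation $e\in\{0,1\}^n$. For a mask $t\in[0,1]^n$, write $x^t=(t_jx_j)_j$. The *explained example* is $v=x^e$. We assume that $\|v\|\le R_V$ for a known $R_V$, and write $R$ for the radius of the inputs, which may be infinite. The learner receives $m$ independent examples from one distribution. Its classifier sees only $x$, and err denotes its probability of error.

For the Explanation-Augmented SVM (EA-SVM), Sun and DeJong (2005, Theorem 4) state that with probability $1-\delta$, a linear classifier with unit normal $u$ and training margin $\gamma$ has error $O((h\log^2m+\log(1/\delta))/m)$. Here $\Delta>0$ is fixed and

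$$h=\left\lfloor \frac{64.5\,(R_V^2+\Delta^2)(1+D_0^2/\Delta^2)}{\gamma^2}\right\rfloor,\qquad D_0^2=\sum_i\big(u\cdot(x_i-v_i)\big)^2 .$$

The best $\Delta$ makes $h$ of order $(R_V+D_0)^2/\gamma^2$.

Ordinary margin bounds have since become tight. Larsen and Schalburg (2025) settled the bound that is uniform over classifiers. Hanneke and Kontorovich (2026) proved the rate $O((R^2/\gamma^2+\ln(1/\delta))/m)$ for the hard-margin SVM. Both bounds depend on $R$. Pukdee et al. (2023) treat general explanation constraints through the Rademacher complexities of the constrained class and of the constraint loss, with additive terms of order $m^{-1/2}$.

Our main result, Theorem 1, replaces $R$ by $R_V$ in the optimal logarithm-free rate. The gain $R^2/R_V^2$ can be arbitrarily large. No learner that ignores explanations has such a bound: if the label is the sign of one unknown coordinate of $x\in\{\pm\gamma\}^n$, then $R_V=\gamma$ but the VC dimension is $\lfloor\log_2n\rfloor$.

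The analysis has three conclusions:

1. One parallel constraint per example gives no worst-case gain, so the hypothesis of the 2005 theorem has to change (Theorem 5).
2. Constraints on the box between $v$ and $x$ give the full gain, without logarithms or separability (Theorems 1–3).
3. If the output must be linear, the gain depends on the range of the feature values, in a way we determine up to constants (Theorems 3, 4 and 6).

## 2. Classification with Box Constraints

We define the constraints for exact knowledge, add slack, and then describe training. All maps are assumed measurable.

### 2.1 Perfect Explanations

The *box* of an example is $B=\{x^t:e\le t\le\mathbf 1\}$. It contains the inputs obtained by erasing or attenuating unimportant features. For a unit vector $u$ and a margin $\gamma$ we distinguish three conditions:

- *Endpoint:* $y\,u\cdot x\ge\gamma$ and $u\cdot v=u\cdot x$. This is the condition of Sun and DeJong.
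- *Sufficient:* $y\,u\cdot x'\ge\gamma$ for all $x'\in B$.
- *Box-parallel:* $y\,u\cdot x\ge\gamma$ and $u\cdot x'=u\cdot x$ for all $x'\in B$.

The last condition implies the other two.

A test input has no explanation, so the classifier must search for one. Let $E(x)$ be a known nonempty compact set of candidate masks that contains $e$ almost surely. The *default* choice needs no further knowledge:

$$E(x)=\{t\in[0,1]^n:\|x^t\|\le R_V\}.$$

Let $\phi$ be a continuous map into a Hilbert space, such as a kernel feature map, and let $\vee$ denote the coordinatewise maximum. We classify by the sign of

$$F_w(x)=\max_{t\in E(x)}\ \min_{t'\in E(x)}\ w\cdot\phi\big(x^{t\vee t'}\big).$$

Each label thus presents its best explanation, and $w$ sees only the features presented. Irving, Christiano and Amodei (2018) use a pixel-revealing game of this kind. To each example we attach the constraint set

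$$A=\{y\,\phi(x^{e\vee t}):t\in E(x)\},$$

and we let $\rho$ bound the norms of its elements almost surely.

**Lemma 1.** For every $w$, $\;yF_w(x)\ge\min_{a\in A}w\cdot a$.

**Proof:** If $y=1$, take $t=e$ in the maximum. If $y=-1$, take $t'=e$ in the minimum, which gives $F_w(x)\le\max_tw\cdot\phi(x^{t\vee e})$. □

For the default candidates and $\phi(x)=x$, we have $\|x^{e\vee t}\|^2\le\|x^e\|^2+\|x^t\|^2$. Hence we may take

$$\rho=\min\{R,\sqrt2R_V\}.$$

In this case the maximizer uses only features with $w_jx_j>0$, and the minimizer only those with $w_jx_j<0$. So $F_w(x)=\max_{t\in E(x)}w\cdot x^t+\min_{t\in E(x)}w\cdot x^t$. Evaluating $F_w$ and minimizing $w\cdot a$ over $A$ both reduce to convex programs.

### 2.2 Imperfect Explanations

For any unit $u$ and $\gamma>0$, define

$$\xi_i=\max_{a\in A_i}(\gamma-u\cdot a)_+,\qquad D^2=\sum_i\xi_i^2 .$$

When $\phi(x)=x$ we also use the two-sided slack

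$$\eta_i=(\gamma-y_i\,u\cdot x_i)_++\max_{x'\in B_i}|u\cdot(x_i-x')|,\qquad D_B^2=\sum_i\eta_i^2 .$$

For a classifier with margin $\gamma$, $D_B$ is $D_0$ with $v_i$ replaced by the worst point of the box. Since $x^{e\vee t}\in B$, we have $D\le D_B$. Sufficient explanations give $D=0$, and box-parallel ones give $D_B=0$.

We omit offsets from the upper bounds. An offset $|b|\le\rho$ is absorbed by constant features that belong to every explanation, at a constant-factor cost. The lower bounds allow arbitrary offsets.

### 2.3 Training by a Sweep

Suppose we have a classifier $f_w$ for each state $w$, and a deterministic rule for updating $w$ on an example. The *sweep* starts at $w=0$. It repeatedly finds the first unused training example that $f_w$ misclassifies, updates on it, and marks it used. It stops when there is no such example.

The next lemma adapts the stable compression bound of Bousquet et al. (2020), which Hanneke and Kontorovich (2021) applied to the Perceptron. In our version the used examples may remain misclassified.

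**Lemma 2.** Let $k$ be the number of updates. With probability at least $1-\delta$, the output of the sweep has error at most $(2.4k+2\ln(1/\delta))/m$.

**Proof:** For $J\subseteq\{1,\dots,m\}$, let $f_J$ be the output on the subsequence $J$, and let $\epsilon_J$ be its error. Put

$$Z_J=\mathbf 1[f_J\text{ is correct on all examples outside }J]\cdot\exp\big(\epsilon_J(m-|J|)\big).$$

Conditioning on the examples in $J$ and using $(1-\epsilon_J)\exp(\epsilon_J)\le1$ gives $\mathbb EZ_J\le1$.

Let $U$ be the used set of the full run, and let $\epsilon$ be the error of its output. If $J\supseteq U$, induction on the updates shows that the run on $J$ coincides with the full run. Its output is correct outside $U$. Hence

$$2^{-m}\sum_JZ_J\ \ge\ 2^{-m}(1+\exp\epsilon)^{m-k}\ \ge\ 2^{-k}\exp\big(\epsilon(m-k)/2\big).$$

By Markov's inequality, the left side is at most $1/\delta$ with probability at least $1-\delta$. Then $\epsilon(m-k)\le2k\ln2+2\ln(1/\delta)$. Adding $\epsilon k\le k$ proves the claim. □

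## 3. A Formal Analysis

We first bound the error of $F_w$, and then turn to classifiers that are linear in the raw input.

### 3.1 The Bound with Soft Constraints

Run the sweep with the classifier $\operatorname{sign}F_w$. On example $i$, update $w\leftarrow w+a$, where $a\in A_i$ minimizes $w\cdot a$. This is a Perceptron step against the strongest competitor, as in Collins (2002).

**Theorem 1 *Generalization error bound with soft box constraints.*** For every distribution, with probability at least $1-\delta$, the output satisfies

$$\operatorname{err}\le\frac1m\left(2.4\,\frac{(\rho+D)^2}{\gamma^2}+2\ln\frac1\delta\right)$$

simultaneously for all unit $u$ and all $\gamma>0$. For $\phi(x)=x$ and the default candidates, $\rho\le\sqrt2R_V$.

**Proof:** We count updates as Freund and Schapire (1999) do. By Lemma 1, every update has $w\cdot a\le0$, so it increases $\|w\|^2$ by at most $\rho^2$. An update on example $i$ increases $u\cdot w$ by at least $\gamma-\xi_i$. No example is used twice, so after $k$ updates the Cauchy–Schwarz inequality gives

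$$k\gamma-\sqrt k\,D\le u\cdot w\le\|w\|\le\sqrt k\,\rho .$$

Thus $k\le(\rho+D)^2/\gamma^2$, and Lemma 2 applies. □

The learner does not need to know $\gamma$ or $D$.

The argument of Sun and DeJong treats the explanation as a map that can be applied to every input. If such a map is known, take $E(x)=\{e\}$. Then $\rho=R_V$, and $D\le D_0$ for every $u$ with margin $\gamma$. This special case of Theorem 1 has their complexity term at its best $\Delta$, with both logarithms removed. The default case shows that no such map is needed.

### 3.2 The Quadratic Program

The analogue of the 2-norm EA-SVM minimizes

$$\Phi(w)=\|w\|^2+\Delta^{-2}\sum_i\psi_i(w)^2,\qquad \psi_i(w)=\max_{a\in A_i}(1-w\cdot a)_+ .$$

A leave-one-out argument (Vapnik, 1998) shows that it attains the same rate in expectation.

**Theorem 2 *Expected error of the exact minimizer.*** If $w$ minimizes $\Phi$ on $m$ examples, then $\operatorname{sign}F_w$ satisfies

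$$\mathbb E\operatorname{err}\le\frac1{m+1}\,\mathbb E\inf_{u,\gamma}\frac{(\rho^2+\Delta^2)(1+D^2/\Delta^2)}{\gamma^2},$$

where $D$ is computed on $m+1$ examples.

**Proof:** Let $w$ be the minimizer on $m+1$ examples, and put $\alpha_i=\psi_i(w)/\Delta^2$. Optimality gives $w=\sum_i\alpha_ia_i$, where $a_i$ lies in the closed convex hull of $A_i$ and $w\cdot a_i=1-\psi_i(w)$ whenever $\alpha_i>0$. Taking the inner product with $w$ yields

$$\sum_i\alpha_i=\Phi(w)\le\Phi(u/\gamma)=(1+D^2/\Delta^2)/\gamma^2 .$$

The objective without example $i$ is 2-strongly convex and has subgradient $2\alpha_ia_i$ at $w$. Its minimizer $w'$ therefore satisfies $\|w-w'\|\le\alpha_i\rho$.

If $F_{w'}$ errs on example $i$, Lemma 1 supplies $a\in A_i$ with $w'\cdot a\le0$. Then $1-\Delta^2\alpha_i\le w\cdot a\le\alpha_i\rho^2$. So there are at most $(\rho^2+\Delta^2)\sum_i\alpha_i$ leave-one-out errors, and exchangeability finishes the proof. □

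### 3.3 Finding a Linear Classifier

Now let $\phi(x)=x$, and require an output of the form $\operatorname{sign}(w\cdot x)$. In the algorithms and proofs of this subsection we rescale so that $R_V=1$, and multiply each input by its label. A mistake then implies $w\cdot x\le0$.

Write $z=x-v$. For $L\ge1$, define the loss on an example by

$$\ell(w)=\max\left\{\alpha-w\cdot g-\frac{\|g\|^2}{2L}\ :\ g=\alpha v+z^t,\ \alpha\in[0,1],\ t\in[0,1]^n\right\}.$$

The update is $w\leftarrow w+g/L$ for the maximizing $g$. It is a proximal step in the manner of Crammer et al. (2006). Put

$$S=(1-w\cdot v)_+,\qquad c_j=(-w_jz_j)_+,\qquad \Psi=\sum_j\min\{c_j,Lw_j^2\}.$$

**Lemma 3.** (a) $\ell(w)\ge S+\Psi/2-1/(2L)$.

(b) Starting from $0$, update on any $k$ distinct training examples. For every unit $u$ and $\gamma>0$, the losses just before the updates sum to at most $L/(2\gamma^2)+\sqrt k\,D_B/\gamma$.

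**Proof:** (a) The vectors $v$ and $z$ have disjoint supports, so the maximum separates over $\alpha$ and the $t_j$. The better of $\alpha=0$ and $\alpha=1$ contributes at least $S-1/(2L)$. For $c_j>0$, the choice $t_j=\min\{1,Lc_j/z_j^2\}$ contributes

$$t_jc_j-\frac{t_j^2z_j^2}{2L}\ge\frac{t_jc_j}2=\frac12\min\{c_j,Lw_j^2\}.$$

Set the other $t_j$ to zero.

(b) Let $w^*=u/\gamma$, and let $\eta$ be the slack of the current example. Every admissible $(\alpha,g)$ satisfies $\alpha-w^*\cdot g\le\eta/\gamma$. For $\alpha=0$ this follows from $x-z^t\in B$, and for $\alpha=1$ from $v+z^t\in B$. The expression is affine in $\alpha$, which covers the remaining values. Therefore

$$\|w-w^*\|^2-\|w+g/L-w^*\|^2=\frac2L\big(\ell(w)-(\alpha-w^*\cdot g)\big)\ge\frac2L\big(\ell(w)-\eta/\gamma\big).$$

Sum over the updates and apply the Cauchy–Schwarz inequality. □

The loss does not control a tiny weight that meets a large feature value, so we must remove tiny weights. Say that the features have *range* $\kappa$ if every nonzero $|x_j|$ lies in a known interval $[\tau,\kappa\tau]$ with $\tau>0$. Binary pixels and word indicators have range 1.

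**Theorem 3 *Linear classifiers on features of bounded range.*** There is a learner with linear output such that, with probability at least $1-\delta$, for all unit $u$ and $\gamma>0$,

$$\operatorname{err}\le\frac1m\left(39\,\frac{\kappa R_V^2+D_B^2}{\gamma^2}+2\ln\frac1\delta\right).$$

**Proof:** Run the sweep with the update above and $L=4\kappa$. In state $w$, classify with the vector $\hat w$ obtained by zeroing all weights with $|w_j|<\tau/4$.

Since $\|v\|_1\le\|v\|^2/\tau\le1/\tau$, we have $\hat w\cdot v\ge w\cdot v-1/4\ge3/4-S$. Each surviving weight satisfies $c_j\le\kappa\tau|w_j|\le Lw_j^2$, so $\hat w\cdot z\ge-\Psi$.

A mistake therefore forces $S+\Psi\ge3/4$, and then $\ell(w)\ge1/4$ by Lemma 3(a). By Lemma 3(b),

$$\frac k4\le\frac{2\kappa}{\gamma^2}+\frac{\sqrt kD_B}{\gamma}\le\frac{2\kappa}{\gamma^2}+\frac k8+\frac{2D_B^2}{\gamma^2}.$$

Thus $k\le16(\kappa+D_B^2)/\gamma^2$, and Lemma 2 applies. □

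For arbitrary features we remove weights at random. We sample in proportion to squared magnitude, as Achlioptas and McSherry (2007) do for matrices.

**Theorem 4 *Linear classifiers on arbitrary features.*** There are an absolute constant $C$ and a randomized learner with linear output such that, for $m\ge2$, with probability at least $1-\delta$, for all unit $u$ and $\gamma>0$,

$$\operatorname{err}\le C\left(\frac{R_V+D_B}{\gamma\sqrt m}+\frac{\ln(1/\delta)}m\right).$$

**Proof:** Given $w$, let $p_j=\min\{1,Lw_j^2\}$. Independently for each $j$, set $\tilde w_j=w_j/p_j$ with probability $p_j$, and $\tilde w_j=0$ otherwise.

Fix an example, and put $Y=(\tilde w-w)\cdot v$ and $Z=\sum_j\min\{1,(-\tilde w_jz_j)_+\}$. Then $\mathbb EY^2\le1/L$ and $\mathbb EZ=\sum_j\min\{p_j,c_j\}\le\Psi$. A mistake implies $1\le S+|Y|+Z$, and hence $1\le2S+Y^2+2Z$. By Lemma 3(a), the probability $q$ of a mistake satisfies

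$$q\le2S+1/L+2\Psi\le4\ell(w)+3/L. \tag{1}$$

Let $M=\lfloor m/2\rfloor$. For each $L\in\{1,\dots,M\}$, the learner updates on each of the first $M$ examples in order, drawing a fresh $\tilde w$ before every update. Of these $M^2$ vectors, it returns one with the fewest mistakes on the next $M$ examples.

Put $H=(1+D_B)/\gamma$. Since $\eta_1\ge\gamma-u\cdot v_1\ge\gamma-1$, we have $H\ge1$. We may assume $H\le\sqrt M$, as otherwise the claim is trivial. For $L=\lceil\sqrt M/H\rceil\le2\sqrt M/H$, inequality (1), Lemma 3(b) and $H\gamma\ge1$ give

$$\sum_{i\le M}q_i\le\frac{2L}{\gamma^2}+\frac{4\sqrt MD_B}\gamma+\frac{3M}L\le7H\sqrt M .$$

Let $X_i\in[0,1]$ be adapted variables with conditional means $\mu_i$. The conditional expectations of $\exp(X_i)$ and $\exp(-X_i)$ are at most $\exp(2\mu_i)$ and $\exp(-\mu_i/2)$. By Markov's inequality, each of

$$\sum X_i\le2\sum\mu_i+\lambda,\qquad\sum\mu_i\le2\sum X_i+2\lambda \tag{2}$$

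fails with probability at most $\exp(-\lambda)$. Take $\lambda=\ln(m^2/\delta)$, and apply (2) in three ways:

- For each $L$, apply the second inequality to the $q_i$. The conditional mean $\mu_i$ is the error of the $i$-th vector, averaged over its random draw.
- For each $L$, conditionally on the sample, apply the first inequality to the errors of the drawn vectors. These have the same means $\mu_i$.
- For each drawn vector, apply both inequalities to its validation mistakes.

There are $2M+2M^2\le m^2$ applications, so all hold with probability at least $1-\delta$. The first two show that some vector has $M\operatorname{err}\le28H\sqrt M+5\lambda$. The third shows that the returned vector has $M\operatorname{err}\le112H\sqrt M+24\lambda$. Finally, $\ln m\le H\sqrt m$. □

## 4. Lower Bounds

We now show that the rates are sharp and that the 2005 statement had to change. Learners may be randomized, and the dimension may depend on the other parameters.

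We use a standard argument (Ehrenfeucht et al., 1989). Give $N\ge2$ distinct inputs independent uniform labels, with each explanation depending only on its own input and label. Put mass $\min\{1/N,1/(2m)\}$ on each of $N-1$ inputs, and the rest on the last. Each of these $N-1$ inputs is unseen with probability at least $1/2$. So for every learner some labeling gives

$$\mathbb E\operatorname{err}\ge\tfrac1{16}\min\{1,N/m\}. \tag{3}$$

For $R_V\ge2\gamma$, apply (3) to $\lfloor R_V^2/\gamma^2\rfloor$ coordinate vectors of length $R_V$, with $e=\mathbf 1$. These explanations are box-parallel, the range is 1, and

$$\mathbb E\operatorname{err}\ge\tfrac1{32}\min\{1,R_V^2/(\gamma^2m)\}. \tag{4}$$

The slack term is also needed. A randomly labeled mass $p$ at $x=0$ contributes $p\gamma^2m$ to $\mathbb ED^2$ and forces error $p/2$. The complexity term of Theorem 1 is therefore optimal up to a constant.

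### Construction 1: Are Endpoint Constraints Enough?

**Theorem 5 *Endpoint constraints give no gain.*** Let $R_V\ge2\gamma$ and $R\ge4\gamma$. For every learner there is a distribution with features in $\{0,2\gamma\}$ that satisfies the endpoint condition almost surely and has

$$\mathbb E\operatorname{err}\ge\tfrac1{128}\min\{1,R^2/(\gamma^2m)\}.$$

**Proof:** Let $r=\lfloor R^2/(4\gamma^2)\rfloor-2\ge R^2/(16\gamma^2)$. Take two features named $+$ and $-$, together with $2r$ disjoint blocks of $r$ further features. Input $i$ equals $2\gamma$ on $+$, on $-$ and on block $i$, and is zero elsewhere. Its squared norm is $4\gamma^2(r+2)\le R^2$.

Given labels $y_i$, let the explanation of input $i$ be the single feature named by its label. Let $u$ have weight $1/2$ on $+$, weight $-1/2$ on $-$, and weight $y_i/(2r)$ throughout block $i$. Then $\|u\|=1$, $\|v_i\|=2\gamma$ and $u\cdot x_i=u\cdot v_i=\gamma y_i$. Apply (3) with $N=2r$. □

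This refutes Theorems 3 and 4 of Sun and DeJong as stated. Take $R_V=2\gamma$, $\Delta=\gamma$ and $R^2=\gamma^2m$. Let the learner return any unit vector that satisfies the endpoint condition on the sample. Then $D_0=0$ and their bounds tend to zero for each fixed $\delta$, while the expected error stays at least $1/128$. Their proof uses $u\cdot x=u\cdot v$ on all inputs, although it is enforced only on the training set.

### Construction 2: What Does a Linear Output Cost?

**Theorem 6 *Lower bounds for linear outputs.*** There is an absolute $c>0$ such that the following hold whenever $R_V\ge20\gamma$ and $m\ge2$, for every learner that outputs $\operatorname{sign}(w\cdot x+b)$.

(a) For all $R\ge R_V$ and $\kappa\ge1$, some box-parallel distribution of radius at most $R$ and range $\kappa$ gives

$$\mathbb E\operatorname{err}\ge c\min\left\{1,\ \frac{\kappa R_V^2}{\gamma^2m},\ \frac{R^2}{\gamma^2m},\ \frac{R_V}{\gamma\sqrt m}\right\}.$$

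(b) With $R$ and $\kappa$ unrestricted, some distribution with sufficient explanations gives $\mathbb E\operatorname{err}\ge c/\ln m$.

The construction mixes two kinds of perturbation. One defeats weight vectors that are spread out, and the other defeats those that are concentrated.

**Proof:** (a) Let $d=\lfloor R_V^2/(400\gamma^2)\rfloor$ and

$$K_0=\min\{\kappa/5,\ R^2/(16R_V^2),\ \sqrt{m/d}\}.$$

If $K_0<2$, the claim follows from (4). Otherwise let $K$ be the largest power of two not exceeding $K_0$. Put $p=Kd/(2m)\le1/(2K)$ and $\theta=1/40$.

*The distribution.* Take $d$ blocks of $N$ features, with $N$ large. A random subset of a block has *density* $q$ if it contains each feature independently with probability $q$. In each block, draw $K$ independent *hidden sets* of density $1/K$ once and for all. Let $G$ be the set of features in no hidden set, and let $u=\mathbf 1_G/\sqrt{|G|}$.

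To draw an example, choose a block $\beta$ and signs $y,s$ uniformly and independently. Set $x=y(\mathbf 1_\beta+s\Lambda\mathbf 1_T)$, with $T$ and $\Lambda$ chosen as follows.

1. With probability $p$, $T$ is a uniformly chosen hidden set of $\beta$, and $\Lambda=4K$. The explanation omits exactly $T$.
2. For each scale $k=1,2,4,\dots,K$, with probability $k/(4K)$, $T$ is a fresh subset of $\beta$ of density $\theta/k^2$, and $\Lambda=2k$. The explanation omits nothing.
3. Otherwise $T=\emptyset$, and the explanation omits nothing.

*Admissibility.* Suppose that $|G\cap\beta|\ge N/5$ for all $\beta$, and that each hidden or fresh set has at most twice its expected size. Then

$$y\,\mathbf 1_G\cdot x\ge N/5-4\theta N=N/10,\qquad\|v\|\le2\sqrt N,\qquad\|x\|\le8\sqrt{KN}.$$

Nonzero features have magnitude in $[1,5K]$, and $u$ vanishes on every omitted feature. After scaling by $R_V/(2\sqrt N)$, the distribution is box-parallel with the required radii and range. Its margin is at least $R_V/(20\sqrt d)\ge\gamma$.

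We enforce the size conditions as follows. An oversized fresh set is replaced by $\emptyset$. If the hidden sets violate a condition, the distribution is replaced by any admissible one. Since $(1-1/K)^K\ge1/4$, the law of large numbers shows that these changes affect the $m$ training examples and one test example with probability $o(1)$ as $N\to\infty$. It suffices to analyze the unmodified model.

*Reduction to one block.* Condition on the learner's randomness and on all choices that produced the training set, including the hidden sets it used. Now $(w,b)$ is fixed, and the unused hidden sets retain their original law.

Fix the test block $\beta$, and let $U$ count its unused hidden sets. An example uses a given hidden set with probability $1/(2m)$, so $\mathbb EU\ge K/2$. Let

$$W=w\cdot\mathbf 1_\beta,\qquad\pi=\Pr\big[\Lambda|w\cdot\mathbf 1_T|\ge W\big].$$

On this event, at least one choice of $s$ makes $a=\mathbf 1_\beta+s\Lambda\mathbf 1_T$ satisfy $w\cdot a\le0$. Whatever the offset, one of $(a,+1)$ and $(-a,-1)$ is then misclassified. So the conditional error is at least $\pi/4$.

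If $W\le0$, then $\pi=1$. Otherwise normalize $W=1$, and call a feature $j\in\beta$ *heavy* if $|w_j|\ge1/K$.

*Case 1: the heavy features have $\sum|w_j|\ge1/2$.* Let $r_k$ count the features of $\beta$ with $|w_j|\ge1/k$. Counting each heavy feature at its smallest such scale gives

$$\sum_k r_k/k\ge\sum_{j\text{ heavy}}\min\{1,|w_j|/2\}\ge1/4 .$$

Let $T$ have density $q\le1/2$. Select $r=\min\{r_k,\lfloor1/q\rfloor\}$ of the features counted by $r_k$, and condition on the contribution of all other features to $w\cdot\mathbf 1_T$. We want $|w\cdot\mathbf 1_T|\ge1/(2k)$.

If that contribution has magnitude at least $1/(2k)$, it suffices that $T$ contain no selected feature. Otherwise it suffices that $T$ contain exactly one. Since $(1-q)^r\ge1/4$, each event has probability at least $rq/4$. Hence

$$\Pr\big[2k|w\cdot\mathbf 1_T|\ge1\big]\ge\tfrac14\min\{r_kq,1/2\}. \tag{5}$$

Summing over the examples of type 2,

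$$\pi\ge\frac1{16K}\sum_k\min\{\theta r_k/k,\ 1/2\}\ge\frac\theta{64K}=\frac1{2560K}.$$

*Case 2: the heavy features have $\sum|w_j|<1/2$.* There are fewer than $K/2$ of them, so an unused hidden set $T$ misses them all with probability at least $1/2$.

Let $X$ be the contribution of the other features to $w\cdot\mathbf 1_T$. It is independent of that event and has mean $\mu\ge1/(2K)$. Write $\sigma^2$ for its variance. Its centered summands are independent and bounded by $1/K\le2\mu$, so

$$\mathbb EX^4\le8(\mu^4+3\sigma^4+4\mu^2\sigma^2)\le24(\mathbb EX^2)^2 .$$

The Paley–Zygmund inequality gives $X^2\ge\mathbb EX^2/4$ with probability at least $(3/4)^2/24=3/128$. On this event $|X|\ge\mu/2\ge1/(4K)$. The examples of type 1 therefore give $\pi\ge pU/(100K)$.

In every case $\pi\ge pU/(2560K)$, because $p\le1/K$ and $U\le K$. Averaging gives expected error at least $p/20480-o(1)$, and some fixed choice of hidden sets attains this. Since $K>K_0/2$ and $d\ge R_V^2/(800\gamma^2)$, part (a) follows.

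(b) Take $d=1$, and let $K$ be the largest power of two not exceeding $m$. Then $p=K/(2m)\in(1/4,1/2]$, and there are $J=1+\log_2K$ scales. Change the examples of type 2: each scale has probability $1/(2J)$, the density is $\theta/k$, and the explanation omits $T$.

Under the same size conditions, $\|v\|\le\sqrt N$. Every point $x'$ in a box of type 2 has $y\,\mathbf 1_G\cdot x'\ge|G|-2k|T|\ge N/10$. So after the same scaling the explanations are sufficient.

In Case 1, inequality (5) now gives $\pi\ge\theta/(32J)$. Case 2 gives $\pi\ge U/(400K)$. In every case $\pi\ge U/(1280KJ)$, and averaging proves (b). □

A learner can always return a classifier that satisfies the constraints on the sample. Hence Theorem 6 also rules out a bound of the 2005 form that holds for all linear classifiers, even under box constraints. This is why our upper bounds concern specified learners.

## 5. Conclusion

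For perfect explanations and $R\ge R_V\ge20\gamma$, the best worst-case expected errors are as follows, up to constants and capped at 1. The upper bounds follow by integrating over $\delta$. The rate $R^2/(\gamma^2m)$ is Theorem 1 with all masks set to $\mathbf 1$.

| Condition | Any classifier | Linear classifier |
|---|---|---|
| Endpoint | $R^2/(\gamma^2m)$ | $R^2/(\gamma^2m)$ |
| Sufficient | $R_V^2/(\gamma^2m)$ | at least $1/\ln m$, for unrestricted $R$ and $\kappa$ |
| Box-parallel | $R_V^2/(\gamma^2m)$ | $\min\{\kappa R_V^2,\ R^2,\ \gamma R_V\sqrt m\}/(\gamma^2m)$ |

Marked features have also been used to build contrast examples (Zaidan et al., 2007) and studied in models of feature feedback (Poulis & Dasgupta, 2017; Dasgupta et al., 2018). The results here concern the margin setting. They confirm the idea of Sun and DeJong that the radius of the explanations governs learning, provided that an explanation stays valid when omitted features are partly restored. The exact linear rate for sufficient explanations remains open.
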